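# Guaranteed Memory Capacity of Kernelized Hopfield Models: Three Phases for the Local Minima of the Separation Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernelized Hopfield models learn their feature map by gradient descent on a separation loss with temperature $\tau$. Hu, Wu and Liu showed that its global minimizers approach optimal spherical codes as $\tau\to0$, which gives a capacity exponential in the feature dimension $D$. We ask how many memories are separated by *every local* minimizer. For a target correlation $\rho$ and $\tau=1/(\lambda D)$, the answer has three phases: (i) exponential in $D$ if $\lambda<\rho/(1-\rho^2)$; (ii) quasi-polynomial, and provably not polynomial, if $\rho/(1-\rho^2)<\lambda<\rho/(1-\rho)$; (iii) polynomial if $\lambda>\rho/(1-\rho)$. The lower bounds hold in all large dimensions. The upper bounds in (ii) and (iii) hold along infinite sequences of dimensions, so both thresholds are sharp.

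## 1 Introduction

We determine how many memories a Kernelized Hopfield Model (KHM) is guaranteed to separate when its feature map is trained only to a local minimum.

A KHM [1] stores memories $\xi_1,\dots,\xi_M\in\mathbb R^d$ through features $x_\mu=\Phi(\xi_\mu)\in\mathbb S^{D-1}$. Storage is governed by the minimal separation $1-\rho(X)$, where
$$X=(x_1,\dots,x_M),\qquad \rho(X)=\max_{\mu\ne\nu}\langle x_\mu,x_\nu\rangle .$$
The algorithm U-Hop+ of Hu, Wu and Liu [2] runs projected gradient descent on the average separation loss
$$\mathcal L_\tau(X)=\frac1M\sum_{\mu}\log Z_\mu,\qquad Z_\mu=\sum_{\nu=1}^M e^{\langle x_\mu,x_\nu\rangle/\tau}.$$
They prove that limits of global minimizers as $\tau\to0$ minimize $\rho(X)$ [2, Theorem 3.1]. Their convergence argument treats the loss as convex. It is not convex, and descent may stop at a local minimum.

What capacity survives? We show that the worst-case guarantee collapses twice as the temperature falls.

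**Contributions.**

- **Two Sharp Transitions.** We locate both critical temperatures for every $\rho\in(0,1)$ (Theorem 2.1).
- **An Intermediate Phase.** The classical trace test on the Hessian detects only the first transition. We find a second, entropic obstruction that excludes bad local minima of polynomial size well beyond it (Proposition 2.2).
- **Matching Bad Minima.** We construct bad local minima up to both thresholds from random products of algebraic codes (Propositions 3.1 and 3.2).

**Organization.** Section 2 states the main theorem and the lower bounds. Section 3 gives the constructions. Appendix A discusses related work, and Appendix B contains the proofs.

**Notations.** We write $|a|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $e_{ii'}=(e_i-e_{i'})/\sqrt2$ for $i\neq i'$. A quadratic form $f$ has bilinear form $f(\cdot,\cdot)$ and matrix $(f_{ii'})$. "Polylog" means $(\log D)^{O(1)}$, and "w.h.p." means with probability $1-o(1)$.

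## 2 Main Theory

We take $\Phi(\xi)=W^{\mathsf T}\xi/|W^{\mathsf T}\xi|$ with $W\in\mathbb R^{d\times D}$, in the setting where $\Phi$ can realize every spherical code.

**Assumption 1.** The memories are linearly independent.

The map $W\mapsto X$ is then continuous, open and onto $(\mathbb S^{D-1})^M$. Local minima in $W$ therefore correspond to local minima in $X$.

### 2.1 Guaranteed Capacity

**Definition 2.1 (Guaranteed Capacity).** A *$\rho$-trap* is a local minimum $X$ of $\mathcal L_\tau$ with $\rho(X)>\rho$. The guaranteed capacity $M_\rho=M_\rho(D,\tau)$ is the least $M$ for which a $\rho$-trap exists.

**Theorem 2.1 (Three Phases).** Fix $\rho\in(0,1)$ and $\lambda>0$, and let $\tau=1/(\lambda D)$.

1. If $\lambda<\frac{\rho}{1-\rho^2}$, then $M_\rho=e^{\Theta(D)}$.
2. If $\frac{\rho}{1-\rho^2}<\lambda<\frac{\rho}{1-\rho}$, then $D^{\Omega(\log D/\log\log D)}\le M_\rho\le e^{(\log D)^{O(1)}}$.
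3. If $\lambda>\frac{\rho}{1-\rho}$, then $D\le M_\rho\le D^{O(1)}$.

Part 1 and all lower bounds hold for all large $D$. The upper bounds in parts 2 and 3 hold for infinitely many $D$, and for those $D$ they hold at every $\tau\le1/(\lambda D)$.

*Proof.* Combine Propositions 2.1, 2.2, 3.1 and 3.2. For the upper bound in part 1, a volume count gives $\rho(X)>\rho$ for every $X$ once $M>(1+2/\sqrt{2-2\rho})^D$. ∎

### 2.2 Capacity Lower Bounds

Given $X$, draw an ordered pair $(A,B)$ of distinct indices with
$$\Pr(A=\mu,B=\nu)\propto(Z_\mu^{-1}+Z_\nu^{-1})e^{\langle x_\mu,x_\nu\rangle/\tau},$$
and put $\bar t=\mathbb E\langle x_A,x_B\rangle$.

**Lemma 2.1 (Neighbors Surround Each Memory).** We have $\rho(X)\le\bar t+3\tau\log M$. At a local minimum, every unit vector $v\perp x_\mu$ satisfies
$$\mathbb E[\langle v,x_B\rangle^2\mid A=\mu]\ \ge\ \tau\,\mathbb E[\langle x_A,x_B\rangle\mid A=\mu].\tag{2.1}$$

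**Proposition 2.1 (Exponential Bound).** Let $t_*$ be the positive root of $1-t^2=\tau(D-1)t$. Every local minimum has $\rho(X)\le t_*+3\tau\log M$. If $M<D$, then $\rho(X)\le3\tau\log M$.

*Proof.* See Appendix B.1 for both statements. ∎

**Proposition 2.2 (Quasi-Polynomial Bound).** Let $\tau=1/(\lambda D)$ and $\log M=o(\log^2D/\log\log D)$. Then every local minimum has $\rho(X)\le\frac{\lambda}{1+\lambda}+o(1)$.

*Proof Sketch.* By (2.1), a share $\bar t/\lambda$ of the squared norm of $x_B$ is spread over all directions. When $M$ is small, we show that another share $\bar t$ lies in a low-dimensional subspace common to $x_A$ and $x_B$. Hence $\bar t+\bar t/\lambda\le1+o(1)$. Appendix B.2 gives the full proof. ∎

## 3 Traps from Binary Codes

### 3.1 A Stability Criterion

Let $G$ be a subgroup of $\{\pm1\}^D$, viewed as the configuration $\{g/\sqrt D:g\in G\}$. The *bias* $t(c)$ of a word is the average of its coordinates. Let $\rho_G=\max_{c\ne\mathbf 1}t(c)$, and let $\mathcal N$ be the set of maximizers.

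For a character $\psi$ of $G$, a vector $a\perp\mathbf 1$, and $c$ uniform in $\mathcal N$, define
$$h_\psi(a)=\mathbb E\Big[\lambda(1+\psi(c))\langle a,c\rangle^2+\psi(c)\sum_ia_i^2c_i\Big]-\rho_G|a|^2 .$$
These forms are the Fourier blocks of the Hessian. Write $\chi_i(c)=c_i$. Rotations correspond to the subspaces $K_\psi=\operatorname{span}\{e_{ii'}:\chi_i\chi_{i'}=\psi\}$.

**Definition 3.1.** A sequence of groups with $D\to\infty$ is *admissible* if:

- $\log|G|$ is at most polylog, and $\rho_G$ has a limit in $(0,1)$;
- $\mathbb Ec=\rho_G\mathbf 1$;
- $|t(c)|\le\rho_G-\Omega(1)$ for all $c\notin\mathcal N\cup\{\mathbf 1\}$.

It is *stable* if also $h_\psi(a)\ge(D|G|)^{-O(1)}\operatorname{dist}(a,K_\psi)^2$ for all $\psi$ and $a\perp\mathbf 1$.

**Lemma 3.1 (Stable Codes Give Local Minima).** For a stable sequence, large $D$ and every $\tau\le1/(\lambda D)$, the loss with $M=|G|$ has a local minimum satisfying $\rho(X)\ge\rho_G-\tau$.

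Our codes have motions that are almost rotations and cost very little. The next lemma lets us tolerate constant errors nonetheless. Put $\mathsf d(a)=\min_{i\ne i'}\operatorname{dist}(a,\mathbb Re_{ii'})$.

**Lemma 3.2 (Approximate Stability Suffices).** For all $\sigma,K>0$ there is $\varepsilon>0$ with the following property. Consider an admissible sequence, quadratic forms $f_\psi\le h_\psi$ on $\mathbf 1^\perp$, and numbers $\delta=\delta(\psi,i,i')\in[0,1]$ with $\delta\ge1/|G|$ unless $\psi=\chi_i\chi_{i'}$. The sequence is stable if, for all $\psi,i,i'$ and $a\perp\mathbf 1$,

- **(S1)** $f_\psi(e_{ii'})\ge\sigma\delta$;
- **(S2)** $f_\psi(e_{ii'},a)^2\le(\sigma^2\delta/4+K\delta^2)|a|^2$;
- **(S3)** $f_\psi(a)\ge\sigma\,\mathsf d(a)^2-\varepsilon|a|^2$.

### 3.2 Random Products

**Lemma 3.3 (Products Average the Hessian).** Let $G_0$ be admissible with forms $h^0$. Let $\pi_1,\dots,\pi_J$ be independent uniform coordinate permutations, with $J$ at most polylog. W.h.p. the product $G=\prod_j\pi_j^{-1}G_0$ is direct and admissible, $\rho_G=\rho_{G_0}$, and for $\psi=(\psi_1,\dots,\psi_J)$,
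$$h_\psi(a)=\frac1J\sum_jh^0_{\psi_j}(\pi_ja).$$

*Proof.* See Appendix B.3 for Lemmas 3.1–3.3. ∎

**Proposition 3.1 (Polynomial Traps).** Let $\lambda>\rho/(1-\rho)$. For infinitely many $D$ and all $\tau\le1/(\lambda D)$, there is a $\rho$-trap with $D^{O(1)}$ memories.

**Proposition 3.2 (Quasi-Polynomial Traps).** If $\lambda>\rho/(1-\rho^2)$, the same holds with $e^{(\log D)^{O(1)}}$ memories.

*Proof Sketch.* The first construction multiplies a constant number of concatenated Reed–Solomon codes. The second multiplies polylog many codes, each built from a Reed–Solomon code and the hyperplanes of a projective space. Appendices B.5 and B.6 verify (S1)–(S3). ∎

## 4 Discussion and Conclusion

Global minimizers become optimal as $\tau\to0$. In the same limit, the capacity guaranteed by local minimizers falls from exponential to polynomial.

**Should the Temperature Vanish?** It can safely be lowered after a warm first stage. At $\tau=(3(D-1)\log M)^{-1/2}$, Proposition 2.1 gives $\rho(X)\le\sqrt{12\log M/(D-1)}$ at every local minimum. Further descent at a temperature $\tau'$ raises $\rho(X)$ by at most $2\tau'\log M$. This holds because $M(\mathcal L_{\tau'}-1/\tau')$ lies between $e^{(\rho(X)-1)/\tau'}$ and $M^2$ times that quantity.

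**Limitations.** We do not claim that random initialization finds these traps. We construct them only along sequences of dimensions. The exponents within each phase, the behavior at the two critical values, and linearly dependent memories are not settled here.

## Appendix A Related Works

**Softmax Losses on the Sphere.** Global minimizers at low temperature are studied in [2, 3, 4]. Related losses have benign landscapes when the dimension is large relative to the number of classes [5]. Calder and Lee [6] exhibit degenerate local minima of a contrastive loss.

**Jammed Spherical Codes.** The closest precedent for our traps is due to Cohn, Jiao, Kumar and Torquato [7]. They show that the $2D(D-1)$ roots $\pm e_i\pm e_j$ are jammed for $D\ge4$. This is a zero-temperature trap at correlation $1/2$. Theorem 2.1 determines, for every correlation, the temperature at which traps of polynomial size disappear.

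**Techniques.** Proposition 2.1 is an instance of the Laplacian argument behind Earnshaw's theorem and separation bounds such as [8]. Proposition 2.2 is inspired by the threshold-rank decomposition of [9], and uses the duality between entropy and norm inequalities [11]. Proposition 3.2 borrows from the short code [10] the idea that minimum-weight words of a small code can imitate independent noise. It also uses the Fourier analysis of the Blum–Luby–Rubinfeld linearity test. Lemma B.3 adapts the matrix multiplicative weights argument for learning quantum states [13].

## Appendix B Proofs of Main Text

### B.1 Proofs of Lemma 2.1 and Proposition 2.1

Write $t_{\mu\nu}=\langle x_\mu,x_\nu\rangle$. Since $e^{1/\tau}\le Z_\mu\le Me^{1/\tau}$, comparison with a closest pair gives
$$\Pr(A=\mu,B=\nu)\le Me^{(t_{\mu\nu}-\rho(X))/\tau}.$$
The entropy therefore satisfies $2\log M\ge H(A,B)\ge(\rho(X)-\bar t)/\tau-\log M$. This is the first claim.

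Move $x_\mu$ alone along a great circle with velocity $v$. Using $(\log Z)''\le Z''/Z$,
$$0\le M\tau^2\mathcal L_\tau''\le\sum_{\nu\ne\mu}(Z_\mu^{-1}+Z_\nu^{-1})e^{t_{\mu\nu}/\tau}\big(\langle v,x_\nu\rangle^2-\tau t_{\mu\nu}\big).$$
This is (2.1). Summing it over an orthonormal basis of $x_\mu^\perp$ and averaging over $\mu$ gives $1-\bar t^2\ge\tau(D-1)\bar t$, so $\bar t\le t_*$. If $M<D$, a vector $v$ orthogonal to all features gives $\bar t\le0$. ∎

### B.2 Proof of Proposition 2.2

Put $L=\log D$. Choose $\delta\to0$ with $\delta\ge1/\log L$ and $\log M\le\delta^3L^2/\log L$. Let $\kappa=\log L/(\delta^2L)$ and $r=2-\kappa$.

**Step 1: Conditioning.** Choose a finite-valued variable $S$, jointly distributed with $(A,B)$, that maximizes
$$I(A;S)+I(B;S)-rI(A,B;S)=\kappa I(A,B;S)-I(A;S\mid B)-I(B;S\mid A).$$
A maximizer exists by Carathéodory's theorem, applied to the lower convex envelope of $H(A)+H(B)-rH(A,B)$. A constant $S$ has value zero, so
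$$I(A;S\mid B)+I(B;S\mid A)\le2\kappa\log M=o(L).\tag{B.1}$$

**Step 2: Hypercontractivity.** Let $\nu$ be the law of $(A,B)$ given a value of $S$. For $\nu'\ll\nu$ and small $s>0$, split $\nu=s\nu'+(1-s)\nu''$. This refinement of $S$ cannot increase the objective. Dividing by $s$ and letting $s\to0$ gives
$$\mathrm{KL}(\nu'_A\|\nu_A)+\mathrm{KL}(\nu'_B\|\nu_B)\le r\,\mathrm{KL}(\nu'\|\nu).$$
For positive $f,g$, take $\nu'\propto f(A)g(B)\nu$. The variational formula for relative entropy gives
$$\log\mathbb E_\nu fg=\mathbb E_{\nu'}\log(fg)-\mathrm{KL}(\nu'\|\nu)\le\log\|f\|_r+\log\|g\|_r .$$
So the conditional expectation operator $T$ of $\nu$ and its adjoint are contractions from $L^r$ to $L^{r/(1-\kappa)}$. By Jensen's inequality, they are contractions from $L^p$ to $L^{p/(1-\kappa)}$ for all $p\ge r$.

**Step 3: Few large singular values.** Let $T_n$ be the alternating product of $n=\lceil2\delta^2L\rceil$ factors $T,T^*$. It is a contraction from $L^2$ to $L^p$, where $2/p=(1-\kappa)^n\le L^{-2}$. If $\pi$ is the marginal on its target, then $|T_nf(\mu)|\le\pi(\mu)^{-1/p}\|f\|_2$. The singular values $s_i$ of $T$ thus satisfy
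$$\sum_is_i^{2n}=\|T_n\|_{\rm HS}^2\le\sum_\mu\pi(\mu)^{1-2/p}\le M^{2/p}\le e .$$
At most $R=e\delta^{-2n}=D^{o(1)}$ of them exceed $\delta$.

Let $f_i(A)$ be the corresponding singular functions, and let $\Pi_S$ project onto the span of the vectors $\mathbb E_\nu[f_i(A)x_A]$. Every coordinate of $(I-\Pi_S)x_A$ is orthogonal to these $f_i$. Hence $\mathbb E_\nu\langle(I-\Pi_S)x_A,x_B\rangle\le\delta$, and
$$\bar t\le\delta+\tfrac12\mathbb E\big(|\Pi_Sx_A|^2+|\Pi_Sx_B|^2\big).\tag{B.2}$$

**Step 4: The subspace misses the spread part.** Let $y$ be the projection of $x_B$ onto the eigenspaces of $\mathbb E[x_Bx_B^{\mathsf T}\mid A]$ with eigenvalue at most $D^{-1/2}$. Their sum meets $x_A^\perp$ in dimension at least $D-1-\sqrt D$. So (2.1) gives $\mathbb E|y|^2\ge\bar t/\lambda-o(1)$.

Let $F=|\Pi_Sy|^2\in[0,1]$. If $B$ and $S$ were independent given $A$, the mean of $F$ would be at most $RD^{-1/2}$. The variational formula and (B.1) give
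$$\tfrac L4\,\mathbb EF\le I(B;S\mid A)+\log(1+D^{1/4}RD^{-1/2})=o(L).$$
Therefore
$$\mathbb E|\Pi_Sx_B|^2\le\mathbb E|x_B-y|^2+o(1)\le1-\bar t/\lambda+o(1).$$
The same argument applies to $x_A$. Now (B.2) gives $\bar t\le1-\bar t/\lambda+o(1)$, and Lemma 2.1 finishes the proof. ∎

### B.3 Proofs of Lemmas 3.1–3.3

*Proof of Lemma 3.1.* Consider the nearest-neighbor energy
$$\mathcal E(X)=\sum_{g\in G,\,c\in\mathcal N}e^{(\langle x_g,x_{gc}\rangle-\rho_G)/\tau}.$$
The code is critical for $\mathcal E$ because $\mathbb Ec=\rho_G\mathbf 1$. A tangent field has the form $(v_g)_i=g_i\sum_\psi\psi(g)a_i^\psi$ with all $a^\psi\perp\mathbf 1$. It is an infinitesimal rotation exactly when all $a^\psi\in K_\psi$.

Along the corresponding geodesic, $t=\langle x_g,x_{gc}\rangle$ has derivatives
$$t'=D^{-1/2}\sum_\psi\psi(g)(1+\psi(c))\langle a^\psi,c\rangle,\qquad t''=2\langle v_g,v_{gc}\rangle-\rho_G(|v_g|^2+|v_{gc}|^2).$$
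Orthogonality of characters and $1/(\tau D)\ge\lambda$ give $\mathcal E''\ge2\tau^{-1}M|\mathcal N|\sum_\psi h_\psi(a^\psi)$.

Within distance $\tau/2$ of the $O(D)$-orbit of the code, third derivatives of $\mathcal E$ are $O(M^2\tau^{-3})$. Take the closed tube of radius $(DM/\tau)^{-C}$ around the orbit, with $C$ large. Each boundary point is joined to a nearest orbit point by a geodesic normal to the orbit. By stability and Taylor's theorem, $\mathcal E$ on the boundary exceeds its value on the orbit by $(DM/\tau)^{-O(1)}$.

On the tube, admissibility and $\log(1+s)=s+O(s^2)$ give
$$Me^{(1-\rho_G)/\tau}(\mathcal L_\tau-1/\tau)=\mathcal E+O(M^3e^{-\Omega(1/\tau)}).$$
This error is of smaller order. The minimum of $\mathcal L_\tau$ over the tube is therefore interior. ∎

*Proof of Lemma 3.2.* Write $f=f_\psi$ and $a=te+a'$, where $e=e_{ii'}$, $t\ge0$, $a'\perp e$ and $|a'|=\mathsf d(a)$. We first show that $f(a)\ge\sigma\,\mathsf d(a)^2/4$. By (S1) and scaling, we may assume $|a'|=1$.

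Take $t_0\ge3$ large and $\varepsilon\le\sigma/(4+4t_0^2)$. If $t\le t_0$, then (S3) gives $f(a)\ge3\sigma/4$.

Suppose $t>t_0$. Distinct lines $\mathbb Re_{ii'}$ meet at angles of at least $60^\circ$, so $\mathsf d(t_0e+a')=1$ and $f(t_0e+a')\ge3\sigma/4$. Put $b=f(e,a')$. The function $s\mapsto f(se+a')$ is nondecreasing on $[t_0,\infty)$ unless $|b|>t_0\sigma\delta$. In that case (S2) forces $0<\delta\le(\sigma^2+K)/(\sigma t_0)^2$. The function then decreases by at most
$$b^2/f(e)\le\sigma/4+K\delta/\sigma\le\sigma/2.$$
This proves the claim.

If $e\in K_\psi$, we are done. Otherwise, note that $h_\psi$ is positive semidefinite on $\mathbf 1^\perp$ with norm $O(D)$. By (S1) and the triangle inequality,
$$t\sqrt{\sigma/|G|}\le\sqrt{h_\psi(a)}+O(\sqrt D)\,\mathsf d(a).$$
Together with the claim, this gives $h_\psi(a)=\Omega(|a|^2/(D|G|))$. ∎

*Proof of Lemma 3.3.* For fixed sign vectors $u,c$, Hoeffding's inequality for sampling without replacement gives $|t(u\cdot\pi c)-t(u)t(c)|\le D^{-1/4}$, except with probability $e^{-\Omega(\sqrt D)}$. Apply this factor by factor and take a union bound. Every product with at least two nontrivial factors then has absolute bias at most $\rho_{G_0}^2+o(1)$. So the product is direct, and $\mathcal N$ is the disjoint union of the $J$ permuted sets of maximizers. ∎

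### B.4 Auxiliary Lemmas

Let $q$ be a power of two, $\mathbb F\supseteq\mathbb F_q$ a finite field, and $\operatorname{sg}(y)=(-1)^{\operatorname{Tr}y}$. Let $q=m+k$, let $T$ be a uniform $m$-subset of $\mathbb F_q$, and put $F_T(s)=\prod_{t\in T}(s-t)$.

The characters of the additive group of polynomials over $\mathbb F$ of degree at most $m$ are
$$\psi_z(F)=\operatorname{sg}(z\cdot F),\qquad z\cdot F=\sum_{s\in\mathbb F_q}z_sF(s).$$
Call $z$ *reduced* if every other vector defining the same functional has support size at least $m/3$. Any $m+1$ evaluations are linearly independent. So a representative of minimal support is reduced, and stays reduced after changes in at most $m/6$ places.

**Lemma B.1.** For reduced $z$ and any $U\subseteq\mathbb F_q$,
$$\Pr\big(z\cdot F_T=0,\ \operatorname{supp}z\not\subseteq T,\ U\not\subseteq T\big)\le\tfrac3k\Pr(U\not\subseteq T).$$
In particular, the events $z\cdot F_T=0$ and $\operatorname{supp}z\subseteq T$ differ with probability at most $3/k$.

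*Proof.* On the displayed event, the functional is a combination of evaluations on $T$, with a coefficient vector other than $z$. Call $t\in T$ pivotal if its coefficient is nonzero. At least $m/3$ elements are pivotal.

By independence of $m+1$ evaluations, each $(m-1)$-set has at most one extension by a pivotal element. Delete a uniform element of $T$ to get $T'$. The displayed probability is then at most $\frac3{k+1}\Pr(U\not\subseteq T')\le\frac3k\Pr(U\not\subseteq T)$. ∎

Below, $a_I$ denotes $a$ with the coordinates outside $I$ set to zero.

**Lemma B.2.** Let $\mathcal A$ consist of at most $D^K$ symmetric matrices with zero diagonal, entries in $[0,K]$, and at most $K$ nonzero entries per row. For $\varepsilon>0$ there is $k_0=k_0(K,\varepsilon)$ such that the following holds w.h.p. for every large fixed $J$. For each $A=\frac1J\sum_j\pi_j^{\mathsf T}A_j\pi_j$ with $A_j\in\mathcal A$, there is a set $I$ with $|I|\le k_0$ and
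$$|a^{\mathsf T}Aa-a_I^{\mathsf T}Aa_I|\le\varepsilon|a|^2\qquad\text{for all }a\perp\mathbf 1 .$$

*Proof.* Form a multigraph with one edge for each symmetric pair of nonzero entries of each summand. Fix a small $\eta$, and call a set $S$ *dense* if it spans at least $\eta J|S|$ edges.

Let $|S|=s\le\beta D$, where $\beta=\beta(\eta,K)\le\eta$ is small. Expose each permutation on $S$ one vertex at a time. Each of the $Js$ steps creates at most $K$ edges, and creates any with conditional probability at most $2Ks/D$. So $S$ is dense with probability at most
$$2^{Js}(2Ks/D)^{\eta Js/K}\le(s/D)^{\eta Js/(2K)}.$$
Take a union bound over at most $D^{KJ}(eD/s)^s$ choices. For $k_0=\lceil16K^2/\eta\rceil$ and $J\ge16K/\eta$, w.h.p. no dense set has size in $[k_0,\beta D]$.

Let $I$ be a largest dense set of size at most $\beta D$, possibly empty. Erase the $I\times I$ block of $A$ to get $A'$. By maximality, each set $S$ of size at most $\beta D/2$ spans at most $\eta J|S|$ remaining edges. Let $\bar A=O_K(1/D)$ be the mean off-diagonal entry of $A$, and subtract it from all off-diagonal entries of $A'$ to get $A''$.

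For disjoint $S,S'$ of sizes $s\le s'$, we claim
$$|1_S^{\mathsf T}A''1_{S'}|=O_K(\min(s,\eta s'))=O_K(\sqrt{\eta ss'}).$$
The bound $O_K(s)$ follows from the row sums. The bound $O_K(\eta s')$ follows from the previous paragraph when $s'\le\beta D/4$. For larger $s'$, a transposition changes $1_S^{\mathsf T}A1_{S'}$ by $O_K(1/J)$. Azuma's inequality gives failure probability $e^{-\Omega_{\eta,K}(JD)}$, which beats the $3^DD^{KJ}$ choices for large $J$.

We now use [12, Lemma 3.3]. It states that a symmetric zero-diagonal matrix with row $\ell_1$-norms at most $\Delta$, satisfying $|1_S^{\mathsf T}A''1_{S'}|\le\alpha\sqrt{ss'}$ for all disjoint $S,S'$, has norm $O(\alpha(1+\log(\Delta/\alpha)))$. Hence $\|A''\|=O_K(\sqrt\eta\log(1/\eta))$. On $\mathbf 1^\perp$ the forms $A'$ and $A''$ differ by $\bar A|a|^2$. ∎

**Lemma B.3.** Let $\mathcal A$ be a set of symmetric matrices whose norms and log-cardinality are at most polylog, and let $\Psi(a)=\min_{A\in\mathcal A}a^{\mathsf T}Aa$. For $J$ a sufficiently large polylog,
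$$\sup_{|a|=1}\Big|\frac1J\sum_j\Psi(\pi_ja)-\mathbb E_\pi\Psi(\pi a)\Big|\to0\quad\text{in probability.}$$

*Proof.* Rescale the norms to at most one, and let $\eta$ be an inverse polylog. Fix the permutations and list the $N=2J|\mathcal A|$ matrices $\pm\pi_j^{\mathsf T}A\pi_j$.

Given $a$, start from $H=0$ and write $P=e^H/\operatorname{tr}e^H$. While some listed $A$ has $a^{\mathsf T}Aa-\operatorname{tr}PA>\eta$, add $\eta A/2$ to $H$. The potential $\log\operatorname{tr}e^H-a^{\mathsf T}Ha$ is nonnegative and starts at $\log D$. By the Golden–Thompson inequality, each step lowers it by at least $\eta^2/4$.

The vectors $(\Psi(\pi_ja))_j$ therefore have an $\eta$-net in $\ell_\infty$ of size at most $(N+1)^{4\eta^{-2}\log D}$. Symmetrization and Hoeffding's inequality bound the expected supremum by $O\big(\eta+\eta^{-1}\sqrt{\log D\log N/J}\big)$. ∎

### B.5 Proof of Proposition 3.1

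Fix a dyadic rational $p>\rho$ with $\alpha=\lambda(1-p)-p>0$. Take $q$ large and $m=pq$, then $J$ large, and let $Q=|\mathbb F|\to\infty$. Implied constants depend only on $\lambda,p$.

**Step 1: The base code.** The coordinates are $i=(s_i,v_i)\in\mathbb F_q\times\mathbb F^*$. A polynomial $F$ of degree at most $m$ gives the word $c_i=\operatorname{sg}(v_iF(s_i))$. If $F$ vanishes on a fraction $u$ of $\mathbb F_q$, its bias is $(Qu-1)/(Q-1)$. So this code is admissible, $\rho_{G_0}\to p$, and its maximizers are the words of $\gamma F_T$ with $\gamma\ne0$. The product code has $Q^{(m+1)J}$ words, which is polynomial in $D$.

Let $\psi=\psi_z$, with $z$ of minimal support size $\ell$. Put $y_i=v_iF_T(s_i)$, $w=z\cdot F_T$ and $b(y)=\sum_{y_i=y}a_i$. Averaging over $\gamma$ gives, for $a\perp\mathbf 1$,
$$(1-\tfrac1Q)h^0_\psi(a)=\mathbb E_T\Big[\frac\lambda2\sum_y\big(b(y)+b(y+w)\big)^2+\sum_{y_i=w}a_i^2\Big]-p|a|^2 .$$
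Define $f^0_\psi$ by deleting the squares with $y\in\{0,w\}$. Let $f_\psi$ be the average of these forms over the $J$ copies. We ignore the harmless factor $1-1/Q$.

**Step 2: The matrix.** The entries of $f^0=f^0_\psi$ are
$$\lambda\Pr(y_i=y_{i'}\notin\{0,w\})+\lambda\Pr(y_i+y_{i'}=w,\ y_iy_{i'}\ne0)+1_{i=i'}\big(\Pr(y_i=w)-p\big).$$
Use Lemma B.1 and the uniform estimate $\Pr(U\subseteq T)=p^{|U|}+O(1/q)$. They give $f^0_{ii'}=B_{ii'}+O(1/q)$ for $i\ne i'$, and $f^0_{ii}\ge B_{ii}-O(1/q)$. Here $B$ is block diagonal:

| Block | Diagonal entry | Off-diagonal entry |
|---|---|---|
| the $\ell$ coordinates with $v_i=z_{s_i}$ | $\alpha(1-p^{\ell-1})+(1-p)p^{\ell-1}$ | $(p+\alpha)(1-p)p^{\ell-2}$ |
| each pair $(s,v),(s,v+z_s)$ with $z_s\ne0$ | $\alpha+p^\ell$ | $(p+\alpha)p^{\ell-1}$ |
| each coordinate with $z_{s_i}=0$ | $\alpha$ | none |

In the first two rows, the diagonal entry exceeds the off-diagonal entry by $\alpha(1-p^{\ell-2})$ and $\alpha(1-p^{\ell-1})$ respectively. So $\ker B$ is spanned by disjointly supported vectors $e_{ii'}$ with $\psi=\chi_i\chi_{i'}$. All other eigenvalues, and all diagonal entries, are at least $\sigma_0=(1-p)\min(\alpha,1)$.

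**Step 3: (S1) and (S2).** If $\psi=\chi_i\chi_{i'}$, then $w=y_i+y_{i'}$. Every square vanishes at $e_{ii'}$, and $\Pr(y_i=w)=\Pr(y_{i'}=w)=p$. So $e_{ii'}\in\ker f^0$. Otherwise, Step 2 gives $f^0(e_{ii'})\ge\sigma_0/2-O(1/q)$.

The off-diagonal entries of $f^0$ are nonnegative with row sums at most $2\lambda q$, and $B$ has row sums $O(1)$. So every row of $f^0$ has Euclidean norm $O(1)$.

Let $\delta$ be the fraction of copies on which $\psi\chi_i\chi_{i'}$ is nontrivial. Then (S1) and (S2) hold with $\sigma=\sigma_0/4$ and $K=O(1)$.

**Step 4: (S3).** The matrices $f^0$ have at most $2q\binom qm$ nonzero off-diagonal entries per row. Lemma B.2 applies to their off-diagonal parts, with $k_0$ independent of $J$. It gives
$$f_\psi(a)\ge f_\psi(a_I)+\sigma_0|a_{I^c}|^2-(\varepsilon+O(1/q))|a|^2 .$$

For a fixed $I$ and one copy, the values $(v_i)_{i\in I}$ are linearly dependent over $\mathbb F_q$ with probability $O_{q,k_0}(1/D)$. By a union bound, w.h.p. every $I$ of size at most $k_0$ has at most $k_0$ such copies. For these we use $f^0(a_I)\ge-|a_I|^2$.

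In any other copy, the nonzero $y_i$ with $i\in I$ are distinct, and at most one pair of them sums to $w$. So the off-diagonal entries of $f^0$ on $I\times I$ sum to $O(1)$. The same holds for $B$, since $I$ contains at most one pair block for each $s$. The two off-diagonal parts thus differ by $O(q^{-1/2})$ in Frobenius norm.

Also, $I$ contains at most one kernel pair of $B$. Hence $f^0(a_I)\ge\sigma_0\mathsf d(a_I)^2-O(q^{-1/2})|a_I|^2$ in these copies.

Since $\mathsf d(a)\le\mathsf d(a_I)+|a_{I^c}|$, (S3) follows with an arbitrarily small error. Lemmas 3.1–3.3 complete the proof. ∎

### B.6 Proof of Proposition 3.2

Fix $p=e^{-\theta}>\rho$, with $\theta$ a positive dyadic rational and $\alpha=\lambda(1-p^2)-p>0$. Take powers of two $L$ and $q$, and set
$$k=\theta L,\qquad m=q-k,\qquad r=Lq,\qquad\mathbb F=\mathbb F_q.$$
A further parameter $n$ tends to infinity. From Step 2 on, $o(1)$ refers to the iterated limit $n\to\infty$, then $q\to\infty$, then $L\to\infty$. In the end, $L$ and $q$ are large constants.

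**Step 1: The base code.** Let $\Sigma=\mathbb F_q\times\mathbb F_q^*$. Let $\mathcal C\subset\mathbb F_2^\Sigma$ consist of the words $(\operatorname{Tr}vF(s))_{(s,v)}$ with $\deg F\le m$. Its weights are even. Its minimum weight $w_0=kq/2$ is attained exactly by the $\gamma F_T$ with $\gamma\neq0$.

Let $\mathbb P=\mathbb F_{r^n}^*/\mathbb F_r^*$, which is both a projective space and a cyclic group. Let $\mathcal B$ be the binary span of the constants and the hyperplane indicators. Its elements are $\mathbb F_r^*$-invariant Boolean polynomials on $\mathbb F_{r^n}$ of degree at most $\log_2r$. So $\dim\mathcal B$ is polynomial in $n$.

A nonzero Boolean polynomial of degree at most $j$ has density at least $2^{-j}$. If its density is below $\frac32\cdot2^{-j}$, it is the indicator of an affine subspace of codimension $j$ [14]. For elements of $\mathcal B$, invariance forces this subspace to be an $\mathbb F_r$-hyperplane.

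Draw $N=n\dim\mathcal B$ independent uniform tuples in $\mathbb P^\Sigma$. The coordinates of $G_0$ are all their translates under the group $\mathbb P$, so $D=N|\mathbb P|$. An element $g=(g_\omega)\in\mathcal C\otimes\mathcal B$ has value $\prod_\omega(-1)^{g_\omega(u_\omega)}$ at the coordinate $u$. Constant $g$ give the identity. The following three properties hold w.h.p.

*(a) Each tuple is linearly independent, and two distinct coordinates together satisfy at most one independent linear relation over $\mathbb F_r$.*

The first claim follows from a union bound. For the second, two independent relations between $u$ and $xu'$ read $A_1(u)=xA_1'(u')$ and $A_2(u)=xA_2'(u')$, with nonzero linear forms and $A_1,A_2$ not proportional. They imply $A_1(u)A_2'(u')=A_2(u)A_1'(u')$. This is a polynomial identity only if $u=u'$ and $A_1\propto A_1'$, and then $x\in\mathbb F_r$ and the coordinates coincide. Each of the other $O_{q,r}(N^2)$ equations holds with probability $O(r^{-n})$.

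*(b) $G_0$ is admissible and $\rho_{G_0}\to(1-2/r)^{w_0}$. Its maximizers are the words $w\otimes1_H$, with $w$ of minimum weight and $H$ a hyperplane.*

By Hoeffding's inequality and a union bound, all biases are within $o(1)$ of $\prod_\omega\mathbb E_u(-1)^{g_\omega(u)}$. The differences $g(u)+g(u_0)$ lie in $\mathcal C$. So a nonconstant $g$ has at least $w_0$ nonconstant components, with equality only if $g=w\otimes f$ up to a constant. The cited weight gap now separates the stated words from all others.

The group $\mathbb P$ acts regularly on hyperplanes. Thus the average of $w\otimes1_H$ over an orbit of coordinates equals its average over $H$ at one coordinate. By (a), this number depends only on $w_0,r,n$. So the stated words have exactly equal bias, and $\mathbb Ec=\rho_{G_0}\mathbf 1$.

*(c) The forms $h^0_\psi$ have norm $O_{q,r}(N)$ on $\mathbf 1^\perp$.*

Index the hyperplanes by $y\in\mathbb P$ using the trace form. For fixed $w$ and $u$, the value of $w\otimes1_{H_y}$ at $xu$ is $\Gamma(xy)$, where $\Gamma$ is a combination of additive characters with total coefficient mass at most $3^{w_0}$. Gauss sums have modulus at most $r^{n/2}$. So the matrix $(\Gamma(xy)-\rho_{G_0})_{x,y}$ has norm $O_{q,r}(|\mathbb P|^{1/2})$. Cauchy–Schwarz over the $N$ orbits gives (c).

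**Step 2: Labels.** Given $H$, give the coordinate $i$ with tuple $u$ the label
$$\zeta_i(s)=\sum_{v:\,u_{s,v}\in H}v .$$
The maximizer indexed by $(H,T,\gamma)$ has $c_i=\operatorname{sg}(\gamma\,\zeta_i\cdot F_T)$. We allow $\gamma=0$ as well, which only rescales the forms by $1-1/q$ and adds $o(1)|a|^2$.

Put $\varrho=(1-2/r)^{q/2}$. Let $\nu$ be the law on labels in which each entry is independently *active* with probability $1-\varrho$. Active entries are uniform in $\mathbb F_q$, and the others are zero. Comparing Fourier coefficients shows that $\nu$ is the law of a label whose points lie in $H$ independently with probability $1/r$.

By (a), for each $H$ the empirical law of the labels tends to $\nu$. For fixed $i\ne i'$ and uniform $H$, the law of $(\zeta_i,\zeta_{i'})$ is at most $2r\,\nu\otimes\nu$.

Since $\varrho^k=p+o(1)$, we write $p$ for $\varrho^k$ from now on. Put $\|z\|=k|\operatorname{supp}z|/q$. Lemma B.1 gives
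$$\mathbb E_{T,\gamma}\psi_z=\Pr(z\cdot F_T=0)=e^{-\|z\|}+o(1)\qquad\text{for reduced }z.\tag{B.3}$$
We apply Lemma 3.2 with $f_\psi=h_\psi$ and $\delta=\Pr(\phi=-1)$, where $\phi=\psi\chi_i\chi_{i'}$.

**Step 3: (S1).** By Lemma 3.3 it suffices to treat $G_0$. Using $\mathbb Ec_i=\rho_{G_0}$,
$$h^0_\psi(e_{ii'})=\mathbb E\big[(1-\phi)\big(\lambda(1-c_ic_{i'})-\tfrac12(c_i+c_{i'})\big)\big].\tag{B.4}$$
The value $\gamma=0$ contributes nothing here. Outside a fraction $2re^{-\Omega_L(q)}$ of hyperplanes, $\|\zeta_i\|$ and $\|\zeta_{i'}\|$ equal $\theta+o(1)$, and $\|\zeta_i+\zeta_{i'}\|=2\theta+o(1)$.

Fix such an $H$, and let $\zeta$ be one of these three vectors. Let $\phi$ restrict to $\psi_z$ on $\mathcal C\otimes1_H$, with $U=\operatorname{supp}z$ minimal. Then
$$\mathbb E(1-\phi)\psi_\zeta\le\Pr(\zeta\cdot F_T=0,\ U\not\subseteq T)\le(e^{-\|\zeta\|}+o(1))\Pr(U\not\subseteq T).$$
The second inequality uses Lemma B.1 and one further fact: conditioning $T^c$ to avoid $\operatorname{supp}\zeta$ multiplies its chance of meeting $U$ by at most $1+O(1/L)$. To see this, compare the probabilities that the $l$th sampled point of $T^c$ is the first in $U\setminus\operatorname{supp}\zeta$.

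Lemma B.1 also gives $\mathbb E(1-\phi)\ge(1-3/k)\Pr(U\not\subseteq T)$. So this $H$ contributes at least $(\alpha-o(1))\mathbb E[1-\phi\mid H]$ to (B.4).

It remains to absorb the exceptional hyperplanes. If $\phi$ is nontrivial, then for some $w\in\mathcal C$ the value $\phi(w\otimes1_H)$ is given by a nonzero Boolean polynomial of degree at most $\log_2r$ in the functional defining $H$. So $U\ne\emptyset$ for at least a fraction $1/r$ of hyperplanes, and $\delta\ge1/(rq)$. The exceptional fraction is $o(\delta)$, and hence $h^0_\psi(e_{ii'})\ge\alpha\delta$. If $\phi$ is trivial, both sides vanish.

**Step 4: (S2).** Let $a\perp\mathbf 1$ be a unit vector. The identity $(1+\psi)(c_i-c_{i'})=(1-\phi)(c_i-c_{i'})$ gives
$$|h_\psi(e_{ii'},a)|\le3\lambda\,\mathbb E\big[1_{\phi=-1}|\langle a,c\rangle|\big]+2\delta .$$
Hoeffding's comparison with sampling with replacement gives $\mathbb E_\pi\langle\pi a,c\rangle^4=O(1)$ for every sign vector $c$.

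By (c), Lemma B.3 applies to the forms $\mathbb E[1_{\phi=-1}(K_0|a|^2-\langle a,c\rangle^2)]$ of $G_0$, for any constant $K_0$. For the product code, it yields
$$\mathbb E\big[1_{\phi=-1}\langle a,c\rangle^2\big]\le K_0\delta+O(1/K_0),$$
uniformly in $a$ and $\phi$. Cauchy–Schwarz now gives (S2) for any given $\sigma$, with $K$ depending only on $\sigma$ and $\lambda$.

**Step 5: Reduction of (S3).** By (c) and Lemma B.3, it suffices to show
$$\mathbb E_\pi\min_\psi h^0_\psi(\pi a)\ge\sigma\,\mathsf d(a)^2-O(\varepsilon)$$
for each unit $a\perp\mathbf 1$, with $\sigma$ depending only on $\lambda,\theta$. We fix $H$ and minimize over all characters of $\mathcal C$. Doing this separately for each $H$ only lowers the left side.

We may take the labels to be independent with law $\nu$. Indeed, the forms depend only on the boundedly many sums $\sum_{\zeta_i=\zeta}a_i$ and $\sum_{\zeta_i=\zeta}a_i^2$. The permuted labels can be coupled exchangeably with independent ones so that $o(D)$ of them differ in expectation. Exchangeable variables $\eta_i$ satisfy $\mathbb E(\sum_ia_i\eta_i)^2\le2\mathbb E\eta_1^2$, so the differences of these sums vanish in $L^2$ as $n\to\infty$.

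We are thus studying
$$g_\psi(a)=\mathbb E_{T,\gamma}\Big[\lambda(1+\psi)\Big(\sum_ia_i(c_i-p)\Big)^2+\psi\sum_ia_i^2c_i\Big]-p|a|^2 .$$
Sort the $|a_i|$ in decreasing order, and fix a rapidly increasing sequence of integers depending only on $\varepsilon$. Among its first $\lceil\varepsilon^{-2}\rceil$ gaps, some $(R,R']$ has $\sum_{R<i\le R'}a_i^2\le\varepsilon^2$. Put
$$Y=\sum_{i\le R}a_i(c_i-p),\qquad Z=\sum_{i>R'}a_i(c_i-p),\qquad\eta=\sum_{i>R'}a_i^4\le1/R'.$$
For fixed $T$ and $\gamma\ne0$, the $c_i-p$ are independent and centered, with variance $1-p^2$. At $\gamma=0$ the sums are $O(\sqrt{R'})$, because $a\perp\mathbf 1$. Dropping the middle range therefore costs $O(\varepsilon)$ in mean, uniformly in $\psi$.

**Step 6: The small coordinates.** We show that
$$\max_\psi|\mathbb E_{T,\gamma}\psi Z|\qquad\text{and}\qquad\max_\psi(-\mathbb E_{T,\gamma}\psi Z^2)_+\tag{B.5}$$
have arbitrarily small means over the labels when $R'$ is large.

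Fix $T$ and the active sets. Call $i$ *hit* if its active set is not contained in $T$. The values $\zeta_i\cdot F_T$ are independent and uniform for hit $i$, and zero for the others. Expand $\Gamma\in\{Z,Z^2\}$ as a multilinear polynomial in the hit signs, and let $\bar\Gamma$ be its constant term. Then
$$\bar Z=\sum_{i>R'}a_i(1_{i\text{ not hit}}-p),\qquad\overline{Z^2}\ge0 .$$
Put $\hat\Gamma(w)=\mathbb E_\gamma\operatorname{sg}(\gamma w)(\Gamma-\bar\Gamma)$. We have
$$\sum_w\hat\Gamma(w)^4=\mathbb E_{\gamma_1+\dots+\gamma_4=0}\prod_{l=1}^4(\Gamma(\gamma_l)-\bar\Gamma).$$
If $\gamma_1,\gamma_2,\gamma_3$ are independent over $\mathbb F_2$, the mean of the product is the sum of the fourth powers of the nonconstant coefficients. This is $O(\eta(1+\bar Z^4))$. The other triples have density $O(1/q)$ and contribute $o(1)$ by Hölder's inequality.

Hence, uniformly in $z$ and up to an error of mean $O(\eta^{1/4})+o(1)$,
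$$\mathbb E_{T,\gamma}\psi_z\Gamma=\mathbb E_T[1_{z\cdot F_T=0}\,\bar\Gamma].$$
This settles $Z^2$.

For $Z$, Lemma B.1 and Cauchy–Schwarz let us replace the event by "$T^c$ avoids $U$", where $U$ is a minimal support of $z$. We may also replace $T^c$ by $k$ independent uniform points. Both changes cost $o(1)$.

Let $u=|U|/q$, and let $\nabla$ be the change in $\bar Z$ when one point is resampled. Then
$$|\mathbb E[1_{\rm avoid}\bar Z]|\le\min\Big(e^{-uk/2}\|\bar Z\|_2,\ |\mathbb E\bar Z|+(uk)^{3/4}(k\|\nabla\|_4^4)^{1/4}\Big).$$
The first bound is Cauchy–Schwarz. For the second, condition the points to avoid $U$ one at a time. After multiplication by $(1-u)^k$, each step costs at most $u^{3/4}\|\nabla\|_4$ by Hölder's inequality.

In mean over the labels, $\|\bar Z\|_2=O(1)$ and $|\mathbb E\bar Z|=o(1)$. For distinct sample points, the terms of $\nabla$ are independent, symmetric, and nonzero with probability $O(1/k)$. So $k\|\nabla\|_4^4$ has mean $O(\eta)+o(1)$. Use the first bound when $uk$ exceeds a large constant, and the second otherwise. This proves the claim about (B.5).

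Now $(1+\psi)Y$ is a combination of characters with coefficient mass $O(\sqrt R)$. So its correlation with $Z$ is at most $\varepsilon$ in mean when $R'$ is large relative to $R$. Also $\mathbb E\psi c_i\ge0$ for every $i$, and $\mathbb E_{T,\gamma}Z^2$ has mean $(1-p^2)\sum_{i>R'}a_i^2+o(1)$. Therefore
$$\mathbb E\min_\psi g_\psi(a)\ge\mathbb E\min_\psi g_\psi(a_{[R]})+\alpha\sum_{i>R'}a_i^2-O(\varepsilon).\tag{B.6}$$

**Step 7: The large coordinates.** All indices are now at most $R$, and all relations hold up to $o(1)$, uniformly in $\psi$. W.h.p. $\|\zeta_i\|=\theta$, and the supports overlap pairwise in $o(q/k)$ places.

For $\psi=\psi_z$ with minimal support, put $\mu=e^{-\|z\|}$ and $b_i=e^{\|z\|-\|z+\zeta_i\|}$. By (B.3),
$$\mathbb Ec_i=p,\quad\mathbb Ec_ic_{i'}=p^2,\quad\mathbb E\psi=\mu,\quad\mathbb E\psi c_i=\mu b_i,\quad\mathbb E\psi c_ic_{i'}=\mu b_ib_{i'} .$$
Moreover, $\log(b_i/p)$ is at most twice the $\|\cdot\|$-weight of $z$ on $\operatorname{supp}\zeta_i$. Hence
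$$p\le b_i\le1/p,\qquad\mu^2\prod_i(b_i/p)\le1 .$$
Put $\Lambda=\sum_i(b_i-p)a_i$. Expanding and using $\lambda(1-p^2)=p+\alpha$ gives
$$(1-p^2)\,g_\psi(a_{[R]})=\mu\Big[p\Lambda^2+\sum_i(1-pb_i)(p+b_i)a_i^2\Big]+\alpha V,$$
where
$$V=\mathbb E(1+\psi)Y^2=\mu\Lambda^2+\sum_i\big(1-p^2-\mu(b_i^2-1)\big)a_i^2 .$$
Both the bracket and $V$ are nonnegative.

If $\mu\le p^{5/2}$, then $V\ge(1-p^2)(1-\sqrt p)|a_{[R]}|^2$.

Otherwise $\prod_i(b_i/p)\le p^{-5}$. Relabel so that $b_1\ge b_2\ge\cdots$. Then $b_i\le p^{-2/3}$ for $i\ge3$, and $\sum_i(b_i-p)=O(1)$. So the bracket controls $\sum_{i\ge3}a_i^2$. It also controls $(a_1+a_2)^2$, because
$$(p^{-1}-p)(a_1+a_2)=\Lambda-\sum_{i\ge3}(b_i-p)a_i+\sum_{i\le2}(p^{-1}-b_i)a_i .$$

In both cases $g_\psi(a_{[R]})\ge\Omega(1)\,\mathsf d(a_{[R]})^2-o(1)$, with a constant depending only on $\lambda,\theta$. Since $\mathsf d$ is 1-Lipschitz, (B.6) proves (S3).

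Finally, $J$ and $\log|G_0|$ are polylog, and $\rho_{G_0}$ has a limit above $\rho$. Lemmas 3.1–3.3 complete the proof. ∎
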